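# On the Unavoidable Inductive Bias of Truthful Demographic Parity-based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity (DP) forces all sensitive groups to share one distribution of predictions, and a learner must decide which. Lei, Gohari and Farnia showed that, with deterministic labels, fair risk minimization picks the label distribution of the majority. We ask whether any learner can avoid such a bias while keeping two properties of unconstrained risk minimization: Pareto efficiency, and truthfulness, meaning that corrupting a group's labels never lowers that group's true risk. We answer this for every continuous loss on a compact prediction space without redundant predictions. Apart from two exceptions, every such learner has a dictator: one fixed group always receives its unconstrained Bayes predictor, and all other groups must match its distribution. This covers multi-class classification, even with arbitrarily small Bayes error, as well as cross-entropy and squared loss. The exceptions are binary decisions, where we characterize all such learners, and three ordered decisions with at least three groups. For two groups, the dictatorship persists under every tolerance on the standard dependence measures. We also extend it to many groups with small tolerance and to algorithms trained on samples.

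## 1 Introduction

Learning systems used in high-stakes decisions are often required to make predictions that are independent of a sensitive attribute. This requirement, *demographic parity (DP)*, says that the groups receive the same distribution of predictions. It does not say which distribution, and this choice determines who bears the loss of accuracy.

Lei, Gohari and Farnia (2024) studied the choice made by DP-constrained risk minimization. Under the 0/1 loss with deterministic labels, a group holding more than half of the population keeps its own label distribution, and the other groups are moved to it. They extended this to random labels under a density-ratio condition, and proposed a distributionally robust reweighting, SA-DRO, to reach a compromise. Their federated experiments suggest that the bias affects the incentives of those who supply the data. They left open what happens for other losses and for pre- and post-processing methods.

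Behind these questions is a more basic one: is the bias a defect of one training objective, or a consequence of DP itself? We consider all learners, however they are built, that have two properties. A learner is *efficient* if no other fair predictor is better for one group and no worse for the rest. It is *truthful* if no group obtains a lower true risk when its training labels are wrong. Truthfulness matters whenever groups, or clients serving them, supply their own labels. Without a fairness constraint, the Bayes predictor has both properties.

We show that under DP these properties usually force the most extreme form of the bias. One group, fixed before any label is seen, pays nothing for fairness. Our contributions are:

- Determining exactly which losses admit an efficient and truthful DP learner without such a dictator, for every number of groups (Theorem 1).
- Showing that arbitrarily small label noise forces a dictator in multi-class classification, and that any such learner with error at most one half has the majority bias found by Lei et al. (Theorem 2).
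- Extending the result to approximate DP and to sample-based algorithms (Theorems 3 and 4, Corollary 1).
- Characterizing all efficient and truthful learners for binary decisions (Theorem 5).

## 2 Related Works

**Optimal Prediction under DP.** Optimal DP predictors transport each group to a Wasserstein barycenter, both in regression (Chzhen et al., 2020; Le Gouic et al., 2020) and in classification (Xian et al., 2023). We use this transport description of a group's risk. Those works and Lei et al. (2024) analyze a fixed objective, whereas we consider all ways of choosing a point on the Pareto front. Other fairness impossibility theorems concern conflicts between criteria (Kleinberg et al., 2017) or adversarially corrupted samples (Konstantinov and Lampert, 2022).

**Truthful Learning and Budget Aggregation.** Our model of label manipulation follows Dekel et al. (2010) and Meir et al. (2012). The latter obtain dictatorship results for particular concept classes, without a fairness constraint. With deterministic labels and the 0/1 loss, choosing the common distribution is budget aggregation with $\ell_1$ preferences. There the utilitarian rule is efficient and strategyproof (Goel et al., 2019; Freeman et al., 2021), but no such rule is proportional (Brandt et al., 2025). See Bai et al. (2027) and Zhao (2026) for other norms. In our setting, preferences are transport costs and are not determined by their optimum.

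**Dictatorship Theorems.** The theorems of Gibbard (1973), Satterthwaite (1975) and Zhou (1991) require preference domains that a fixed loss does not supply. The closest result is Hylland's theorem on lotteries (Hylland, 1980; see also Schummer, 1999). It corresponds to exact DP under the 0/1 loss when the features carry no information. It does not treat informative features, small noise, general losses or approximate parity. Our two exceptions are median rules (Moulin, 1980), whose efficiency is known to be limited to two dimensions in voting models (Peters et al., 1992; Nehring and Puppe, 2007).

Our proofs use option sets (Barberà and Peleg, 1990) and the usual reduction to winning coalitions. Lemma 2 is an envelope argument in the spirit of Goswami et al. (2014). Lemma 6 is a variant, without anonymity, of an impossibility theorem of Peters et al. (1992). We prove all of these steps in full.

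## 3 Preliminaries

### 3.1 Fair Supervised Learning

The sensitive attribute $S$ takes $n\ge2$ values, each with positive probability. Each group has a known atomless feature distribution on a standard Borel space. After a change of variables, $X$ is uniform on $[0,1]$ in every group.

The label distribution at a feature value is described by a *posterior* $z\in K$, where $K\subset\mathbb R^m$ is compact and convex with nonempty interior. Predictions lie in a compact metric space $A$ with $|A|\ge2$. Up to a term independent of $a$, the expected loss of predicting $a$ is
$$L(a,z)=\langle g(a),z\rangle+b(a),$$
with $g,b$ continuous. The regret is $r(a,z)=L(a,z)-\min_{a'}L(a',z)$, and $a$ is *Bayes* at $z$ if $r(a,z)=0$. Throughout, we assume that no prediction is redundant.

**Assumption 1.** There is a Borel map $\gamma:A\to K$ such that $a$ is the only Bayes prediction at $\gamma(a)$.

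The main examples are the following, with simplices written in affine coordinates.

- **0/1 loss.** $A$ is the label set, $K$ is the simplex and $\gamma(a)$ is its $a$-th vertex.
- **Cross-entropy.** $A=K$ is the set of probability vectors with entries at least a small fixed positive constant.
- **Squared loss.** $A=K$, and $z$ is the conditional mean.

The *type* of a group is its posterior function, a Borel map $\eta:[0,1]\to K$. A *profile* $\boldsymbol\eta$ lists one type per group. A type is *regular* if $\eta(X)$ has a density. A predictor $h$ is a Markov kernel from $[0,1]$ to $A$. Its *output law* is the law of its prediction $\widehat Y$, an element of the space $\Delta(A)$ of probability measures with the weak topology. Its risk and excess risk are
$$R_\eta(h)=\mathbb E\,L(\widehat Y,\eta(X)),\qquad E_\eta(h)=\mathbb E\,r(\widehat Y,\eta(X)).$$

### 3.2 Fairness Criteria

*Exact DP* requires the output laws $q_1,\dots,q_n$ of the groups to be equal. More generally, a *parity constraint* is a closed convex set $\mathcal Q\subseteq\Delta(A)^n$ that contains every $(q,\dots,q)$ and is preserved when one Borel map $A\to A$ is applied to the predictions of all groups.

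This includes $\rho(\widehat Y,S)\le\epsilon$ for the four dependence measures studied by Lei et al.: difference of demographic parity (DDP), mutual information, exponential Rényi mutual information, and maximal correlation. Each is convex and lower semicontinuous in $(q_s)$ and satisfies the data-processing inequality. The *width* of $\mathcal Q$ is the supremum over $\mathcal Q$ of $\max_{s,t}\mathrm{TV}(q_s,q_t)$. For these four measures it tends to zero with $\epsilon$.

### 3.3 Efficient and Truthful Learners

A *learner* maps each profile of regular types to predictors $h_1(\boldsymbol\eta),\dots,h_n(\boldsymbol\eta)$ whose output laws lie in $\mathcal Q$. We assume no continuity or symmetry.

- It is **efficient** if, at every profile, no predictors satisfying $\mathcal Q$ lower the risk of one group without raising that of another.
- It is **truthful** if $R_{\eta_s}(h_s(\boldsymbol\eta))\le R_{\eta_s}(h_s(\eta'_s,\boldsymbol\eta_{-s}))$ for all $s$ and all regular $\boldsymbol\eta,\eta'_s$.
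- Group $d$ is a **dictator** if $E_{\eta_d}(h_d(\boldsymbol\eta))=0$ at every regular profile.

A group that misreports must use the predictor fitted to its false labels. This makes truthfulness a weak requirement.

## 4 Inductive Biases of Truthful DP-based Learning

Call the problem *exceptional* if either

1. $|A|=2$, or
2. $|A|=3$, the three vectors $g(a)$ lie on a line, and $n\ge3$.

In the second case the decisions are ordered, as in "reject, review, accept" for a binary label.

**Theorem 1.** *Under exact DP, an efficient and truthful learner without a dictator exists if and only if the problem is exceptional. Otherwise there are exactly $n$ efficient and truthful learners, up to null sets. The $d$-th gives group $d$ its Bayes predictor and gives every other group its best predictor with the same output law.*

*Proof.* See Appendix A.3. ∎

Theorem 1 gives a dictator for the 0/1 loss with at least three labels, for squared loss, and for cross-entropy even with binary labels. In these problems, a method that makes the groups share the cost of DP must waste accuracy or reward incorrect labels. This holds whether it works by reweighting, pre-processing or post-processing.

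The next theorem shows that the obstruction does not come from very noisy distributions, and identifies the dictator.

**Theorem 2.** *Consider exact DP and the 0/1 loss with at least three labels. Fix any $\nu>0$, and restrict true and reported types to those with Bayes error below $\nu$. Every efficient and truthful learner on this domain has a dictator. If $P(S=s_{\max})>\frac12$ and the learner's overall error never exceeds $\frac12$, then the dictator is $s_{\max}$, and at every profile*
$$\forall s:\qquad \mathrm{TV}\bigl(P_{\widehat Y|S=s},\,P_{Y|S=s_{\max}}\bigr)<\nu .$$

*Proof.* See Appendix A.4. ∎

This is the majority bias of Lei et al., now for every learner with these properties and with no density-ratio condition. Some noise is necessary. With deterministic labels, the best error of group $s$ at output law $q$ is $\mathrm{TV}(P_{Y|S=s},q)$. For three groups of equal size, risk minimization with suitable tie-breaking is then efficient and truthful (Freeman et al., 2021) and has no dictator.

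### 4.1 Extending the Results to Approximate Parity and Finite Samples

For a binary sensitive attribute, relaxing the constraint does not help, whatever the dependence measure and the tolerance.

**Theorem 3.** *Let $n=2$ and $|A|\ge3$. Under any parity constraint, every efficient and truthful learner has a dictator.*

For more groups, the conclusion holds approximately and uniformly over profiles.

**Theorem 4.** *Suppose the problem is not exceptional. For every $\beta>0$ there is $\epsilon>0$ such that, under any parity constraint of width at most $\epsilon$, every efficient and truthful learner has a group whose excess risk is at most $\beta$ at all regular profiles.*

Finally, all three requirements may hold only in the limit. For example, $h^N(\boldsymbol\eta)$ below may be the output of an algorithm trained on $N$ samples, averaged over the sample.

**Corollary 1.** *Suppose the problem is not exceptional. Let $h^N$ map regular profiles to predictors. Assume that at every regular profile, as $N\to\infty$:*

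1. *the total variation distances between the output laws tend to zero;*
2. *the distance from the vector of group risks to the Pareto front of exact DP tends to zero;*
3. *the gain from each fixed regular misreport has upper limit at most zero.*

*Then for any regular profiles $\boldsymbol\eta^1,\dots,\boldsymbol\eta^n$,*
$$\min_d\,E_{\eta^d_d}\bigl(h^N_d(\boldsymbol\eta^d)\bigr)\to0 .$$

*Proofs.* See Appendix A.5. ∎

Thus such an algorithm cannot even make each group pay a fixed positive amount on one distribution chosen for that group.

## 5 A Median-based Approach to the Exceptional Cases

In the exceptional cases, number the predictions $0,1$ or $0,1,2$ in the order of the vectors $g(a)$ on their line.

**Theorem 5.** *Consider exact DP.*

*(a) Let $|A|=2$, and let $p_s$ be the probability that the Bayes predictor of group $s$ outputs $1$. A learner is efficient and truthful if and only if it gives each group its best predictor with positive rate*
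$$t=\max_{C\subseteq[n]}\ \min\bigl(\{\alpha_C\}\cup\{p_s:s\in C\}\bigr),\tag{1}$$
*for constants $\alpha_C$ that are nondecreasing in $C$, with $\alpha_\emptyset=0$ and $\alpha_{[n]}=1$.*

*(b) In the second exceptional case, set $P(\widehat Y\ge j)$, for $j=1,2$, to the median of its values under the Bayes predictors of groups $1,2,3$. Giving each group its best predictor with this output law is efficient and truthful.*

*Proof.* See Appendix A.6. ∎

The learner in (b) has no dictator. Neither does (1) when $\alpha_C=\frac12$ for all proper nonempty $C$.

The freedom in (1) is still limited. For two groups, the common rate is $p_1$, $p_2$, or one of two constants fixed in advance. No efficient and truthful learner can follow the midpoint of $p_1$ and $p_2$, which is what SA-DRO approaches in the experiments of Lei et al.

## 6 A Numerical Example

Take binary labels, the 0/1 loss and $\eta_s(x)=\frac12+k_s(x-1+p_s)$. The best predictor with positive rate $t$ is $\mathbf 1\{x>1-t\}$, and its excess risk is $k_s(t-p_s)^2$. Minimizing the risk with group weights $w_s$ gives $t=\sum_s w_sk_sp_s/\sum_s w_sk_s$.

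Let $(p_1,p_2)=(0.6,0.2)$ and $k_1=k_2=\frac14$. Group 2 gains by making its labels look less noisy, reporting $k_2=\frac12$.

| Weights | Rate $t$, honest | Rate $t$, misreport | True excess risk of group 2, honest | True excess risk of group 2, misreport |
|---|---|---|---|---|
| $(0.8,0.2)$ | 0.520 | 0.467 | 0.0256 | 0.0178 |
| $(0.5,0.5)$ | 0.400 | 0.333 | 0.0100 | 0.0044 |

Balancing the weights removes the majority's advantage, but the reward for mislabeling remains.

## 7 Conclusion

We determined when a DP learner can be efficient and truthful without adopting the prediction distribution of one fixed group. This is possible only for binary decisions, and for three ordered decisions with at least three groups. For every other loss in our model, the bias belongs to the constraint and cannot be removed by changing the objective while keeping both properties. Natural next questions are how little accuracy a truthful learner must give up to avoid a dictator, and what happens with many groups and a large tolerance.

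## Limitations and Broader Impact

As in Lei et al., predictors may use the sensitive attribute and range over all randomized maps. We do not treat restricted model classes. Theorem 2 bounds the average noise, not the noise at each point. Theorem 4 and Corollary 1 use compactness and give no rates. A randomized learner is judged by its average predictor. Choosing the dictator at random is truthful, but it is not efficient in this sense.

Our results do not justify favoring any group. They indicate that a method which shares the cost of DP may need labels that are verified independently.

## Appendix A: Proofs

### A.1 From Learners to Rules on Output Laws

Types carry the $L^1$ distance, but we do not identify types that agree almost everywhere. The *law* of a type is the law of $\eta(X)$. Let $\mathcal D$ be the set of all types or, for Theorem 2, the set of types with Bayes error below $\nu$. In both cases $\mathcal D$ is open. Membership depends only on the law and is preserved by mixtures of laws.

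Let $e_\eta(q)$ be the minimum of $E_\eta(h)$ over predictors with output law $q$. This is the optimal transport cost between the law of $\eta$ and $q$, with cost function $r$. It is convex in $q$, jointly continuous in the two laws, and $\Lambda$-Lipschitz in $\eta$, where $\Lambda=2\max|g|$. Its zeros are the *Bayes laws* of $\eta$.

A type is *simple* if it takes finitely many values. It is *strict* if the Bayes prediction at $\eta(X)$ is almost surely unique, in which case it has one Bayes law. Assumption 1 makes $g$ injective. Hence the Bayes prediction is unique at every interior point where the concave function $\min_aL(a,\cdot)$ is differentiable. So regular types are strict, and simple strict types are dense.

For each $q\in\Delta(A)$, fix a type $\gamma_q\in\mathcal D$ whose law is the image of $q$ under $\gamma$. It is strict with Bayes law $q$, and we take it simple when $q$ has finite support.

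Two simple types $\xi,\xi'\in\mathcal D$ are joined by a continuous *mixing path* in $\mathcal D$: on each cell of their common partition, replace $\xi$ by $\xi'$ on a growing fraction $t$ of the cell. If both types are strict, so is the whole path, and its Bayes law moves along a segment.

We use Brenier's theorem (1991): if $Z,Z'$ have given compactly supported laws on $\mathbb R^m$ and $Z$ has a density, then the coupling maximizing $\mathbb E\langle Z,Z'\rangle$ is unique, and under it $Z'$ is a function of $Z$. Taking $Z'=-g(\widehat Y)$ gives:

**(B)** For regular $\eta$, the predictor attaining $e_\eta(q)$ is unique and deterministic.

A *rule* is a map $F:\mathcal D^n\to\mathcal Q$ whose *costs* $c_s(\boldsymbol\eta)=e_{\eta_s}(F_s(\boldsymbol\eta))$ satisfy strategyproofness and weak efficiency:

- **(SP)** $c_s(\boldsymbol\eta)\le e_{\eta_s}(F_s(\eta'_s,\boldsymbol\eta_{-s}))$ for all $\eta'_s\in\mathcal D$.
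- **(WE)** No $(q_s)\in\mathcal Q$ has $e_{\eta_s}(q_s)<c_s(\boldsymbol\eta)$ for every $s$.

By (SP), $c_s$ is $\Lambda$-Lipschitz in $\eta_s$. By (WE) and convex separation, $F(\boldsymbol\eta)$ minimizes $\sum_s\lambda_se_{\eta_s}(q_s)$ over $\mathcal Q$ for some probability vector $\lambda$ depending on the profile.

**Lemma 1.** *For every efficient and truthful learner there is a rule whose outputs and costs at regular profiles are the learner's output laws and excess risks.*

*Proof.* By efficiency, each predictor is optimal for its group given its output law. Fix a group and regular types for the others. Write $h(\eta)$ and $q(\eta)$ for the group's predictor and output law. For any type $\eta$, put $V(\eta)=\inf_{\eta'}E_\eta(h(\eta'))$, where $\eta'\in\mathcal D$ ranges over regular types. Then $V$ is Lipschitz, and $V(\eta)=e_\eta(q(\eta))$ for regular $\eta\in\mathcal D$.

*Step 1: on $\mathcal D$, $V$ depends only on the law.* By rounding values and continuity, it suffices to compare simple types $\xi,\xi'\in\mathcal D$ with the same law. Let $G_0$ be a step function on the torus $\mathbb T=(\mathbb R/\mathbb Z)^m$ with this law. The cells of the common partition of $\xi,\xi'$ are atomless. So there are uniform $\mathbb T$-valued variables $U,U',U''$ on $[0,1]$ such that $\xi=G_0(U)$ and $\xi'=G_0(U')$ almost surely, and $U''$ is independent of $(U,U')$.

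Approximate $G_0$ in $L^1$ by a trigonometric polynomial $G:\mathbb T\to K$ whose Jacobian determinant is not identically zero. To obtain one, take a Fejér mean, shrink it toward an interior point of $K$, and add a generic small multiple of $(\sin2\pi u_i)_{i\le m}$. The determinant is analytic, so it is nonzero almost everywhere and $G(U)$ is regular. For a close approximation, $G(U)\in\mathcal D$. This also shows that regular types are dense.

Let $W\in[0,1)^m$ represent $U''-U$. It is independent of $U$, so the types $\eta_t=G(U+tW)$, $t\in\mathbb R$, all have the same law. The predictor $h(\eta_t)$ is optimal given its output law, so $\tau\mapsto E_{\eta_\tau}(h(\eta_t))$ is minimized at $\tau=t$. The Bayes risk is constant along the path, so this function is smooth, with second derivative bounded independently of $t$. Therefore
$$V(\eta_\tau)\le V(\eta_t)+O((\tau-t)^2)$$
uniformly, and $V(\eta_t)$ is constant. Hence $V(G(U))=V(G(U''))$, and likewise $V(G(U'))=V(G(U''))$. Letting $G\to G_0$ gives $V(\xi)=V(\xi')$.

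*Step 2: (SP) holds for regular types.* Let $\eta,\eta'\in\mathcal D$ be regular. By (B), $h(\eta')$ is a function $a(x)$. Let $(Z,\widehat Y)$ be an optimal coupling of the law of $\eta$ with $q(\eta')$. Partition $A$ into finitely many Borel sets $A_i$ of small diameter. On each set $\{x:a(x)\in A_i\}$, let $\tilde\eta$ have the conditional law of $Z$ given $\widehat Y\in A_i$. Then $\tilde\eta$ has the same law as $\eta$. As the diameters tend to zero, Step 1 gives
$$e_\eta(q(\eta))=V(\tilde\eta)\le E_{\tilde\eta}(h(\eta'))\le e_\eta(q(\eta'))+o(1).$$

*Step 3: extension.* For each $\eta\in\mathcal D$ fix regular types $\eta^N\to\eta$ in $\mathcal D$, with $\eta^N=\eta$ if $\eta$ is regular. Let $F(\boldsymbol\eta)$ be the limit, along a fixed free ultrafilter, of the output laws at $(\eta_1^N,\dots,\eta_n^N)$. The limit exists because $\mathcal Q$ is compact. Both (SP) and (WE) pass to it by continuity of $e$. ∎

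### A.2 Rules for Two Groups

In this subsection $n=2$, $\mathcal Q$ is any parity constraint, and $F$ is a rule.

**Lemma 2.** *Suppose the segment $\eta_t=(1-t)\eta_0+t\eta_1$, $t\in[0,1]$, lies in $\mathcal D$ and $c_1(\eta_t,\theta)>0$ on it. Then $c_2(\eta_0,\theta)=c_2(\eta_1,\theta)$. The same holds with the groups exchanged.*

*Proof.* Write $F(\eta_t,\theta)=(p_t,q_t)$, with supporting weights $(\lambda_t,1-\lambda_t)$. Comparing with $(p,p)$, where $p$ is a Bayes law of $\eta_t$, gives $\lambda_tc_1(\eta_t,\theta)\le(1-\lambda_t)\max r$. Since $c_1$ is continuous and positive on the segment, $\lambda_t/(1-\lambda_t)\le B$ for a constant $B$. Hence
$$e_\theta(q_t)-e_\theta(q_\tau)\le B\,D(t,\tau),\qquad D(t,\tau):=e_{\eta_t}(p_\tau)-e_{\eta_t}(p_t),$$
where $D\ge0$ by (SP).

Let $h_t$ attain $e_{\eta_t}(p_t)$, and put $w(t)=R_{\eta_1}(h_t)-R_{\eta_0}(h_t)$. We have $D(t,\tau)\le R_{\eta_t}(h_\tau)-R_{\eta_t}(h_t)$, and risk is affine in the type. Thus
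$$|e_\theta(q_t)-e_\theta(q_\tau)|\le B\bigl(D(t,\tau)+D(\tau,t)\bigr)\le B(\tau-t)\bigl(w(t)-w(\tau)\bigr).$$
Summing over a grid of mesh $1/N$ gives $|e_\theta(q_0)-e_\theta(q_1)|\le B(w(0)-w(1))/N$. Let $N\to\infty$. ∎

We will use the following elementary fact twice.

**(V)** If a finitely supported law $p$ lies outside a convex set, then some segment $[p,\delta_a]$ avoids that set.

Otherwise the set contains a point $p+t_a(\delta_a-p)$ with $t_a>0$ for each $a$ in the support of $p$. The average of these points, with weights proportional to $p(a)/t_a$, is $p$.

**Lemma 3.** *If $|A|\ge3$, then at every profile at least one cost is zero.*

*Proof.* Suppose both costs are positive at $(\eta^0,\theta^0)$. Put $f_1(\eta)=c_1(\eta,\theta^0)$ and $f_2(\theta)=c_2(\eta^0,\theta)$. Let $\mathcal C_1$ and $\mathcal C_2$ be the connected components of $\{f_1>0\}$ and $\{f_2>0\}$ containing $\eta^0$ and $\theta^0$. They are open and polygonally connected.

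*Step 1: each cost depends only on the group's own type.* We claim that
$$c_1(\eta,\theta)=f_1(\eta),\quad c_2(\eta,\theta)=f_2(\theta)\qquad\text{on }\mathcal C_1\times\mathcal C_2.\tag{2}$$
Call $\theta\in\mathcal C_2$ *good* if the first identity holds for all $\eta\in\mathcal C_1$. For good $\theta$, Lemma 2 along polygonal paths from $\eta^0$ gives the second identity too.

Suppose $\theta$ is good and the segment $[\theta,\theta']\subset\mathcal C_2$ has length less than $f_2(\theta)/\Lambda$. For every $\eta\in\mathcal C_1$, the cost $c_2(\eta,\cdot)$ is positive on this segment. By Lemma 2, $\theta'$ is good. Now $\theta^0$ is good, and $f_2$ is bounded away from zero on each polygonal path in $\mathcal C_2$. This proves (2).

*Step 2: passing to output laws.* Let $M_1$ be the closure of $\{F_1(\eta,\theta^0):\eta\in\mathcal D\}$. By (SP), $f_1(\eta)=\min_{p\in M_1}e_\eta(p)$. So a strict type has $f_1>0$ exactly when its Bayes law is outside $M_1$.

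Pick a simple strict type in $\mathcal C_1$. Let $P_1$ be the set of finitely supported laws that can be reached from its Bayes law by a polygonal path of finitely supported laws avoiding $M_1$. Mixing paths show that $\gamma_p\in\mathcal C_1$ for every $p\in P_1$. Let $\partial P_1$ be the set of $p\in M_1$ such that $[p_0,p)\subset P_1$ for some $p_0\in P_1$. Since $M_1$ is closed, a segment of finitely supported laws starting in $P_1$ stays there initially, and can leave only by meeting $\partial P_1$. Define $P_2$ and $\partial P_2$ in the same way. We prove three statements.

(i) *$P_1\times P_2$ misses $\mathcal Q$.* For $p\in P_1$ and $q\in P_2$, both costs are positive at $(\gamma_p,\gamma_q)$ by (2), so (WE) excludes $(p,q)$. In particular, $P_1\cap P_2=\emptyset$.

(ii) *$\partial P_1\times\partial P_2\subseteq\mathcal Q$.* Let $p_N\in P_1$ and $q_N\in P_2$ tend along segments to $p\in\partial P_1$ and $q\in\partial P_2$. By (2), the costs at $(\gamma_{p_N},\gamma_{q_N})$ are at most $e_{\gamma_{p_N}}(p)$ and $e_{\gamma_{q_N}}(q)$, which tend to zero. Every limit point of the outcomes therefore equals $(p,q)$, and $\mathcal Q$ is closed.

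(iii) *$P_1\times\partial P_2$ and $\partial P_1\times P_2$ miss $\mathcal Q$.* Suppose $(p,q)\in\mathcal Q$ with $p\in P_1$ and $[q_0,q)\subset P_2$. For small $t>0$, the pair $(1-t)(p,q)+t(q_0,q_0)$ lies in $\mathcal Q\cap(P_1\times P_2)$, contrary to (i). The other case is symmetric.

*Step 3: using a third prediction.* Since $P_1$ and $P_2$ are nonempty and disjoint, $\partial P_1$ and $\partial P_2$ are nonempty. For $q\in\partial P_2$, the convex set $\{p:(p,q)\in\mathcal Q\}$ contains $\partial P_1$ and misses $P_1$. By (V), $P_1$ contains some $\delta_a$. Likewise $P_2$ contains some $\delta_{a'}$, and $a'\ne a$. The segment $[\delta_{a'},\delta_a]$ contains a point $q\in\partial P_2$.

Let $a''$ be a third prediction. If $[\delta_a,\delta_{a''}]$ contained a point $p\in\partial P_1$, then $(p,q)\in\mathcal Q$ by (ii). Relabeling $a''$ as $a$ would give $(\delta_a,q)\in\mathcal Q$, contrary to (iii). So $\delta_{a''}\in P_1$. By symmetry $\delta_{a''}\in P_2$, which contradicts (i). ∎

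A *conflict* is a pair of strict types whose pair of Bayes laws is outside $\mathcal Q$. When $|A|\ge3$, Lemma 3 shows that exactly one group has zero cost at a conflict. We call it the *winner*.

**Lemma 4.** *If $|A|\ge3$, all conflicts have the same winner.*

*Proof.* Fix a strict $\theta$ with Bayes law $q$, and put $\mu(\eta)=\min\{e_\eta(p):(p,q)\in\mathcal Q\}$. By Lemma 3, either $c_1(\eta,\theta)=0$ or $c_1(\eta,\theta)\ge\mu(\eta)$. Both functions are continuous in $\eta$, so the alternative that holds is locally constant on the open set $\{\mu>0\}$. A strict $\eta$ is in conflict with $\theta$ exactly when $\mu(\eta)>0$. Thus the winner is unchanged by a small strict perturbation of one type, and along any path of conflicts in which one type moves.

Start from any conflict. Perturb the two types in turn to simple strict types. By (V) and mixing paths, move them in turn, through conflicts, to constant types $(\gamma(a),\gamma(a'))$. Then $(\delta_a,\delta_{a'})\notin\mathcal Q$, so $a\ne a'$.

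Every pair of finitely supported laws with disjoint supports can be relabeled to $(\delta_a,\delta_{a'})$, so it is also outside $\mathcal Q$. We may therefore replace either prediction by a third one, along a mixing path, without changing the winner. Since $|A|\ge3$, these moves connect all ordered pairs of distinct predictions. ∎

### A.3 Proof of Theorem 1

Under exact DP we identify $F$ with the common output law. A *majority rule* is a rule for three groups in which any two groups with the same type have zero cost. In a majority rule, group $i$ can copy the type of group $j$. So if $\eta_j$ is strict with Bayes law $p_j$, then
$$c_i(\boldsymbol\eta)\le e_{\eta_i}(p_j).\tag{3}$$

**Lemma 5.** *Let $|A|\ge3$ and let $F$ be a rule for exact DP. Either $c_d\equiv0$ for some $d$, or $n\ge3$ and a majority rule on $\mathcal D$ exists.*

*Proof.* A set of groups sharing one type cannot gain by a common misreport, as one sees by changing their reports one at a time. So merging the groups into nonempty blocks, each with a common type, again gives a rule. Call a nonempty set $C$ *winning* if its members have zero cost whenever they share a type, whatever the other types are. By (WE), $[n]$ is winning.

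We claim that for every proper nonempty $C$, either $C$ or its complement is winning. By Lemma 4, one of the two blocks, say $C$, wins every conflict. It has zero cost at the remaining strict pairs too, because (WE) then forces the common Bayes law.

Now let the members of $C$ share a strict type, let the other types be arbitrary, and let $q$ be the outcome. Change the other types to $\gamma_q$ one at a time. By (SP) the outcome remains $q$, so $C$ has zero cost. The cost of $C$ is Lipschitz in its common type, and strict types are dense. This proves the claim.

Take a minimal winning set $C$. If it is a singleton, we are done. Otherwise split it into nonempty sets $C_1,C_2$. Neither is winning, so both of their complements are. The set $C_3=[n]\setminus C$ is nonempty, since otherwise $C_2$ would be the complement of $C_1$. Merging the groups into $C_1,C_2,C_3$ gives a majority rule. ∎

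**Lemma 6.** *No map $\Phi:(\mathbb R^3)^3\to\mathbb R^3$ satisfies all of the following:*

1. *$\Phi(u)$ lies in the convex hull of $u_1,u_2,u_3$;*
2. *$|u_i-\Phi(u)|\le|u_i-\Phi(u'_i,u_{-i})|$ for all $i,u,u'_i$;*
3. *$\Phi(u)=v$ whenever two of the $u_i$ equal $v$.*

*Proof.* Let $M_i$ be the closure of the set of outcomes that $i$ can obtain given $u_{-i}$. Then $\Phi(u)$ is a nearest point of $M_i$ to $u_i$. We first record two facts.

*Shrinking.* If $\Phi(u)=o$ and $u'_i\in[o,u_i)$, then $o$ is the only nearest point of $M_i$ to $u'_i$. So the outcome stays $o$ when any of the points move toward $o$.

*Symmetry.* If $u_2\ne u_3$, then $M_1$ is invariant under rotations about the line $u_2u_3$, and similarly for the other indices. To see this, let $v(t)$ rotate about the line at constant speed. Its velocity is orthogonal to $v(t)-\Phi(v(t),u_2,u_3)$ by property 1. Hence
$$\operatorname{dist}^2(v(\tau),M_1)\le\operatorname{dist}^2(v(t),M_1)+O((\tau-t)^2)$$
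uniformly, and the distance is constant.

Take an equilateral triangle $u$ in a plane $\Pi$, and let $o=\Phi(u)$. The point $o$ is not a vertex. Indeed, if $o=u_1$, move $u_3$ halfway to $o$; then agent 2 gains by copying agent 3. After moving $u_1$ slightly toward $o$, we may assume that one angle of the triangle is an irrational multiple of $\pi$.

Let $\Gamma$ be the set of isometries $T$ of $\Pi$ for which there are isometries $T_N\to T$ of $\Pi$ and triples $u^N\to u$ satisfying
$$u_i^N\in[o,u_i],\qquad\Phi(T_Nu^N)=T_No .$$
The set $\Gamma$ is closed and contains the identity. We claim that $T\in\Gamma$ implies $T\sigma\in\Gamma$ for the reflection $\sigma$ in any side of $u$, say $u_2u_3$. Move $u_1^N$ a fraction $1/N$ of the way to $o$, so that $T_No$ is the only nearest available point to $T_Nu_1^N$. Let $\sigma_N$ be the reflection in the line $u_2^Nu_3^N$. Symmetry under a half-turn gives $\Phi(T_N\sigma_Nu^N)=T_N\sigma_No$, and $\sigma_N\to\sigma$. This proves the claim.

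So $\Gamma$ contains the closed group generated by the three reflections. This group contains all rotations about the vertex with the irrational angle, and all rotations about its mirror image in the opposite side. These generate every rotation of $\Pi$.

The vectors $d_i=u_i-o$ are nonzero, and two of them, say $d_2,d_3$, are linearly independent. Choose $w\in\Pi$ near $o$ such that $w-o$ has positive inner product with $d_2$ and $d_3$ and is not parallel to $d_1$. Let $T$ be a rotation about $w$ through a small nonzero angle, with its sign chosen so that $|u_1-To|<|u_1-o|$.

For $i=2,3$, the segments $[o,u_i]$ and $T[o,u_i]$ cross transversally at an interior point of both, near the foot of the perpendicular from $w$. Since $T\in\Gamma$, for large $N$ the segments $[o,u_i]$ and $T_N[o,u_i^N]$ also cross, at a point $v_i$. By shrinking,
$$\Phi(u_1,v_2,v_3)=o,\qquad\Phi(T_Nu_1^N,v_2,v_3)=T_No .$$
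For large $N$ this violates property 2. ∎

We also need the following consequence of the rearrangement inequality.

**(R)** Suppose that, on the posteriors under consideration, $L(a,z)=\tilde b(a)-\sigma(a)\zeta$ up to a term independent of $a$, where $\zeta$ is a scalar function of $z$. Let $h_q$ be a predictor with output law $q$ under which $\sigma(\widehat Y)$ is a nondecreasing function of $x$. Then $e_\eta(q)=E_\eta(h_q)$ for every type along which $\zeta$ is nondecreasing.

**Lemma 7.** *If a majority rule on all types exists, then $|A|\le3$ and $g(A)$ lies on a line.*

*Proof.* Let $F$ be a majority rule. For a segment $z(\zeta)$, $\zeta\in[0,1]$, in $K$, consider the convex function $\psi(\zeta)=-\min_aL(a,z(\zeta))$.

*Case 1: on some segment, $\psi$ is not piecewise affine with at most three pieces.* The measure $\psi''$ then has at least three support points in $(0,1)$. Choose disjoint closed intervals $I_1<I_2<I_3$ in $(0,1)$, each of positive $\psi''$-mass, such that $\psi$ is differentiable at their endpoints. Put
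$$\Psi_j(t)=\frac1{3|I_j|}\int_{I_j}\psi(\zeta+t)\,d\zeta .$$
Near zero, $\Psi_j$ is continuously differentiable, and $\Psi_j''(0)=2\kappa_j$ exists and is positive.

For $v\in\mathbb R^3$ and large $N$, define a type $\eta_v$ with values on the segment: on the $j$-th third of $[0,1]$, its parameter $\zeta$ increases linearly through $I_j+v_j/(N\sqrt{\kappa_j})$. These types are nondecreasing in $\zeta$ and affine in $v$.

Let $q=F(\eta_{u_1},\eta_{u_2},\eta_{u_3})$, with supporting weights $\lambda$, and put $\Phi_N(u)=\bar u=\sum_i\lambda_iu_i$. By (R), the functions $\sum_i\lambda_ie_{\eta_{u_i}}$ and $e_{\eta_{\bar u}}$ differ by a constant. So $h_q$ is a Bayes predictor for $\eta_{\bar u}$.

If $\psi$ is differentiable at $\zeta'$, every Bayes prediction at $z(\zeta')$ has regret $\psi(\zeta)-\psi(\zeta')-\psi'(\zeta')(\zeta-\zeta')$ at $z(\zeta)$. Write $t_j=v_j/(N\sqrt{\kappa_j})$ and $\bar t_j=\bar u_j/(N\sqrt{\kappa_j})$. Integrating and using (R) again gives
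$$e_{\eta_v}(q)=\sum_j\bigl[\Psi_j(t_j)-\Psi_j(\bar t_j)-\Psi_j'(\bar t_j)(t_j-\bar t_j)\bigr]=\frac{|v-\bar u|^2+o(1)}{N^2},$$
uniformly for bounded $v$ and $u$. The pointwise limit of $\Phi_N$ along a free ultrafilter therefore has the three properties in Lemma 6. So this case cannot occur.

*Case 2: on every segment, $\psi$ has at most three affine pieces.* A prediction that is Bayes at an interior point of an affine piece is Bayes on the whole piece. Hence:

**(∗)** On any segment starting at $z$, every prediction that is Bayes at a point sufficiently near $z$ is Bayes at $z$.

Applying (∗) at $\gamma(a)$ shows that the convex cell $K_a=\{z:r(a,z)=0\}$ has nonempty interior. These interiors are disjoint because $g$ is injective. So $A$ is countable.

If $g(A)$ lies on a line, the regret depends on $z$ through one linear functional. A segment spanning the range of this functional has one affine piece for each prediction. So $|A|\le3$, as claimed. We now suppose that $g(A)$ does not lie on a line and derive a contradiction.

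Call two predictions *adjacent* if they are exactly the Bayes predictions at some interior point of $K$. The set where three distinct predictions have equal loss is empty or has codimension at least two. Otherwise one of the three loss functions would be a convex combination of the other two, contrary to Assumption 1. Almost every segment between the interiors of two cells avoids these countably many sets and lies in no hyperplane where two losses are equal. Consecutive predictions along such a segment are adjacent. So the adjacency graph is connected.

It follows that there are three predictions, which we name $0,1,2$, such that $0,1$ are adjacent at a point $z_{01}$, $0,2$ are adjacent at a point $z_{02}$, and $g(1)-g(0)$ is not parallel to $g(2)-g(0)$.

By (∗), the hyperplane $\{L(0,\cdot)=L(1,\cdot)\}$ contains two interior points of $K$ at which the Bayes predictions are $0,1$ and the values of $L(2,\cdot)-L(0,\cdot)$ differ. Move them slightly off the hyperplane, to opposite sides. By (∗) again, we obtain $z,z'$ whose only Bayes predictions are $1$ and $0$ respectively, with
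$$L(2,z)-L(a,z)<L(2,z')-L(a,z')\qquad(a=0,1).\tag{4}$$
Similarly, choose $z_{01}^N\to z_{01}$ with only Bayes prediction $0$, and $z_{02}^N\to z_{02}$ with only Bayes prediction $2$. Let each group's type take two values, each on half of $[0,1]$:

| Group | Values | Bayes law |
|---|---|---|
| 1 | $z,\ z'$ | $p_1=\frac12(\delta_0+\delta_1)$ |
| 2 | $\gamma(2),\ z_{01}^N$ | $p_2=\frac12(\delta_0+\delta_2)$ |
| 3 | $\gamma(1),\ z_{02}^N$ | $p_3=\frac12(\delta_1+\delta_2)$ |

Let $q$ be a limit point of the outcomes. By (3), $c_2\le e_{\eta_2}(p_3)\to0$ and $c_3\le e_{\eta_3}(p_1)\to0$. So $q$ is a Bayes law of the limiting types of groups 2 and 3. This gives $q(2)=\frac12$ and $q(1)=\frac12$, so $q=p_3$. Applying (3) to group 1 now gives $e_{\eta_1}(p_3)\le e_{\eta_1}(p_2)$.

However, by (4) the optimal predictors of group 1 for both $p_2$ and $p_3$ assign prediction $2$ to $z$. Therefore $e_{\eta_1}(p_3)-e_{\eta_1}(p_2)=\frac12r(1,z')>0$, a contradiction. ∎

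*Proof of Theorem 1.* If the problem is not exceptional, Lemmas 1, 5 and 7 give a dictator $d$. At a regular profile, the common output law is then the unique Bayes law of $\eta_d$. Efficiency and (B) determine every predictor.

Conversely, each such learner is truthful, because $d$ has zero excess risk and no other group affects the output law. It is efficient, because any other output law hurts $d$ and every predictor is optimal for this law. In the exceptional cases, Theorem 5 supplies learners without a dictator. ∎

### A.4 Proof of Theorem 2

Lemmas 1–5 hold on the restricted domain, so it suffices to exclude a majority rule there. Fix $0<\beta<\min(\nu,1)$, and read the labels $1,2,3$ cyclically. For $N>2$, let $\eta_i$ equal $\gamma(1)$ on a set of measure $1-\beta$, and equal
$$\bigl(\tfrac12+\tfrac1N\bigr)\gamma(i)+\bigl(\tfrac12-\tfrac1N\bigr)\gamma(i+1)$$
elsewhere. Its Bayes error is below $\nu$, and its Bayes law is $p_i=(1-\beta)\delta_1+\beta\delta_i$.

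By (3), $c_i\le e_{\eta_i}(p_{i+1})\le2\beta/N$. So a limit point $q$ of the outcomes is a Bayes law of all three limiting types. Then $q-(1-\beta)\delta_1$ is a measure of mass $\beta$ supported on $\{i,i+1\}$ for each $i$, which is impossible. Hence there is a dictator $d$.

Suppose $d\ne s_{\max}$. Give $d$ a regular type uniformly close to $\gamma(1)$, and give the other groups regular types uniformly close to $\gamma(2)$. Everyone receives label 1, so the overall error approaches $1-P(S=d)>\frac12$. Under the error assumption, therefore, $d=s_{\max}$. Finally, the distance between the output law and the label law of group $d$ is at most its Bayes error. ∎

### A.5 Proofs of Theorems 3 and 4 and Corollary 1

*Proof of Theorem 3.* By Lemmas 1 and 4, one fixed group has zero excess risk at every regular conflict. At any other regular profile, the two Bayes predictors satisfy the constraint, so efficiency gives both groups zero excess risk. ∎

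*Proof of Theorem 4.* Suppose the claim fails for some $\beta$. By Lemma 1, there are rules $F^N$ for constraints of width at most $1/N$, and for each $d$ a profile $\boldsymbol\eta^{N,d}$ at which group $d$ has cost above $\beta$. Pass to a subsequence along which the laws of all the types $\eta_s^{N,d}$ converge. Choose types $\eta_s^d$ with the limiting laws. By changing them on a null set, make them distinct for distinct $d$.

Put $\iota_s^N(\eta_s^d)=\eta_s^{N,d}$, and $\iota_s^N(\eta)=\eta$ for all other types. Let $F(\boldsymbol\eta)$ be the limit of $F^N(\iota_1^N(\eta_1),\dots,\iota_n^N(\eta_n))$ along a fixed free ultrafilter. Its $n$ output laws are equal. The law of $\iota_s^N(\eta)$ always converges to that of $\eta$, so (SP) passes to the limit. So does (WE), because every constraint contains all exact DP outcomes. Thus $F$ is a rule for exact DP with $c_d(\boldsymbol\eta^d)\ge\beta$ for every $d$. This contradicts Lemmas 5 and 7. ∎

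*Proof of Corollary 1.* We first show that the Pareto front at a regular profile is closed. For regular $\eta$, the function $e_\eta$ is strictly convex. Otherwise a proper mixture of two different optimal predictors would be optimal, contrary to (B). Consequently, if a common law is Pareto dominated by another, their midpoint is strictly better for all groups. The front is therefore the continuous image of the compact set of laws that admit no strict improvement for all groups.

Suppose the conclusion fails. Along a subsequence, all $n$ excess risks in the statement stay above a positive constant. Identify a predictor with the joint law of $(X,\widehat Y)$. These laws form a weakly compact set. Each $R_\eta$ is continuous on this set, because the law of $X$ is fixed and $\eta$ can be approximated in $L^1$ by continuous functions.

Take the limit of $h^N$ at every regular profile along one free ultrafilter on the subsequence. By the three assumptions, the limit is an exactly fair, efficient and truthful learner. It has no dictator, contrary to Theorem 1. ∎

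### A.6 Proof of Theorem 5

Since $g(A)$ lies on a line, (R) applies on all of $K$, with $\zeta$ linear and $\sigma$ strictly increasing in the prediction. Let $\zeta_j$ be the value at which predictions $j-1$ and $j$ have equal loss. By Assumption 1, these values are increasing and separate the Bayes cells. Let $Z$ be the quantile function of $\zeta(\eta(X))$, and put $t_j=q(\{a\ge j\})$. Then
$$e_\eta(q)=\text{const}-\sum_{j\ge1}\bigl(\sigma(j)-\sigma(j-1)\bigr)\int_{1-t_j}^1\bigl(Z(v)-\zeta_j\bigr)\,dv .$$
So $e_\eta$ is a sum of convex functions of the separate coordinates $t_j$. For a strict type, each has a unique minimizer, the Bayes value of $t_j$.

*Sufficiency.* In both (a) and (b), each coordinate is the projection of a group's reported Bayes value onto an interval determined by the other groups. A misreport improves no coordinate, and the resulting predictor has true excess risk at least $e_\eta$ of its output law. So the learners are truthful.

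In (a), $t$ lies between $\min_sp_s$ and $\max_sp_s$, so moving it hurts some group. In (b), consider any change of $(t_1,t_2)$. In each changed coordinate, at most one of the groups $1,2,3$ has its Bayes value strictly on the side toward which that coordinate moves. There are only two coordinates, so one of the three groups is hurt in every changed coordinate. Both learners are therefore efficient.

*Necessity in (a).* Take the rule from Lemma 1, restrict it to strict types, and identify output laws with positive rates. For a nonempty set $C$ and fixed types outside $C$, let $O_C$ be the set of outcomes that $C$ can obtain. If all members of $C$ report $\theta$, the outcome minimizes $e_\theta$ over $O_C$, as one sees by changing reports one at a time. Taking $\theta=\gamma_t$ shows that $O_C$ is closed.

We prove by downward induction on $C$ that $O_C$ is an interval. By (WE), $O_{[n]}=[0,1]$. Let $i\notin C$, and let $\bar p$ be the projection of $p_i$ onto the interval $O_{C\cup\{i\}}\supseteq O_C$. Then $\bar p\in O_C$, because $C$ can copy the type of $i$.

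Suppose $O_C$ has a gap $(t_-,t_+)$ with endpoints in $O_C$. By symmetry assume $\bar p\le t_-$, which implies $p_i\le t_-$. Choose $t$ in the gap so close to $t_+$ that $\gamma_t$ strictly prefers $t_+$ to $t_-$. When $C$ reports $\gamma_t$, the outcome is $t_+$. Group $i$ obtains the better outcome $t$ by also reporting $\gamma_t$. This contradicts (SP) and completes the induction.

Taking $C=\{s\}$ shows that the outcome is the projection of $p_s$ onto an interval determined by the other groups. It is therefore a nondecreasing function $T(p_1,\dots,p_n)$ satisfying
$$T(p)=\max\bigl\{T(0,p_{-s}),\ \min\{p_s,\,T(1,p_{-s})\}\bigr\}.$$
Expanding in each coordinate gives (1), with $\alpha_C=T(\mathbf 1_C)$. By (WE), $\alpha_\emptyset=0$ and $\alpha_{[n]}=1$. ∎
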